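# Reaching Statistical Accuracy with Logarithmic Dependence on the Condition Number: A Screened Adaptive Sample Size Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how ill-conditioned an empirical risk minimization (ERM) problem with $N$ samples can be if $O(N)$ gradient evaluations are to reach its statistical accuracy $O(1/N)$. For self-concordant losses in dimension $d$ with condition number $\kappa$, the adaptive sample size quasi-Newton method (AdaQN) of Jin and Mokhtari uses $6N$ gradients. Its initial sample size and its number of Hessians are of order $\max\{d,\kappa^2s\log d\}$, where $1\le s\le d$. We remove the polynomial dependence on $\kappa$. Our method screens each new sample with two random secant pairs, retains the few samples of exceptional curvature, and absorbs the others into a quadratic model. For every initial sample size, it reaches statistical accuracy with any prescribed constant probability using $3N+\tilde O(d^2)$ gradients, $\tilde O(d)$ Hessians and $\tilde O(d^3)$ further operations. The condition number enters only through logarithms. We also show that AdaQN itself needs only $O(\kappa\log d)$ initial samples, and that $\Omega(\kappa)$ are necessary for every method that takes a bounded number of steps per doubling.

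## 1 Introduction

An ERM problem stands in for an expected risk that cannot be evaluated, so it is usually solved only up to the statistical error of the sample. When this error is of order $1/N$, the natural goal is to reach it with a constant number of gradient evaluations per sample.

Conditioning is the main obstacle. Katyusha [1] needs $O((N+\sqrt{N\kappa})\log N)$ gradients. Streaming SVRG [2] and DynaSAGA [3] obtain linear cost by enlarging the sample gradually. The self-concordant guarantee of the former starts from a batch of order $\kappa^2$, and the latter starts from a sample of order $\kappa$. The faster finite-sum rates of [4, 5] require $N\gg\kappa$. The recent instance-optimal method of Jiang and Pananjady [6], which addresses the expected risk, needs $N$ to exceed a noise parameter that can also be of order $\kappa$.

Second-order methods can use conditioning-independent local rates in each phase of a growing sample. Ada Newton [7] does so with $O(N)$ Hessians. Jin and Mokhtari [8] replace its Newton step by three BFGS steps, initialized in every phase from one Hessian of the first $m_0$ samples. Their main theorem gives $6N$ gradients, $m_0$ Hessians and one inversion, provided that

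$$m_0=\Omega\big(\max\{d,\ \kappa^2s\log d\}\big). \tag{1}$$

Here $s\in[1,d]$ compares the Frobenius and operator norms of the Hessian sampling error. They identify (1) as a limitation, and ask whether it can be weakened and which instances require a large initial sample.

In this paper we introduce AdaScreen, which places no lower bound on $m_0$ and whose cost depends on $\kappa$ only logarithmically (Theorem 1). It requires no incoherence or tail assumption on the Hessians and no linear-model structure. To our knowledge, it is the first guarantee of $O(N)$ evaluations for this class of losses that remains valid when $\kappa\gg N$. For the unchanged AdaQN method we reduce (1) to $\kappa\log d$ (Theorem 2). We also give hard instances showing that methods with a bounded number of steps per doubling cannot avoid a linear dependence on $\kappa$ (Theorem 3).

**Table 1.** Costs for statistical accuracy $O(1/N)$. Our bounds are for a constant failure probability.

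| Method | Required $m_0$ | Gradients | Hessians | Matrix factorizations |
|---|---|---|---|---|
| AdaQN [8] | $\max\{d,\kappa^2s\log d\}$ | $6N$ | $m_0$ | one inversion |
| AdaQN, Theorem 2 | $\kappa\log 2d$ | $2N$ | $m_0$ | one inversion |
| AdaScreen, Theorem 1 | none | $3N+\tilde O(d^2)$ | $\tilde O(d)$ | $\tilde O(d^3)$ operations |

Several ingredients come from earlier work. Treating a few exceptional samples exactly goes back to Clarkson [9] and to Portnoy and Koenker [10]. Random probes for leverage scores are due to [11, 12]. Repeated halving and reweighting to bounded leverage appear in [13], and our reweighting iteration adapts the contraction of Cohen and Peng [14]. Leverage scores have been used in Newton methods, for example in [15, 16], where every Newton step still takes a full gradient. What we add is a warm-start inequality in a reweighted Hessian norm (Proposition 1). It shows that, for all but a few samples, a single expansion stays accurate through all later phases.

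## 2 Problem formulation

Let $z_1,z_2,\dots$ be independent copies of $Z$, and put $f_i=f(\cdot\,;z_i):\mathbb R^d\to\mathbb R$. Define

$$R(w)=\mathbb E f(w;Z),\qquad F_n=\sum_{i\le n}f_i,\qquad R_n=F_n/n.$$

We assume that $R$ is finite, and write $w^*$ and $w_n^*$ for the minimizers of $R$ and $R_n$. Throughout, $1\le m_0<N$ and $\|u\|_M^2=u^\top Mu$.

**Assumption 1.** For all $w,z$ we have $\mu I\preceq\nabla^2f(w;z)\preceq LI$, with $\mu>0$. We set $\kappa=L/\mu$.

**Assumption 2.** Each $f(\cdot\,;z)$ is self-concordant: it is $C^3$ and $|D^3f(w;z)[u,u,u]|\le2\|u\|^3_{\nabla^2f(w;z)}$.

**Assumption 3.** The statistical accuracy is $V_n=v/n$ with $v>0$, and we are given a point $w_{m_0}$, such that

$$\mathbb E[R_n(w^*)-R_n(w_n^*)]\le V_n\quad(n\ge m_0),\qquad \mathbb E[R_{m_0}(w_{m_0})-R_{m_0}(w^*_{m_0})]\le V_{m_0}. \tag{2}$$

This is the setting of [8], where $v$ is treated as a constant. Since $\mathbb ER_n(w^*)=R(w^*)$, the first inequality in (2) follows from the bound $\mathbb E|R_n(w_n^*)-R(w^*)|\le V_n$ assumed there.

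**Remark 1.** The first inequality in (2) does not itself force $n$ or $v$ to be polynomial in $\kappa$. Suppose that $\mathbb E\,e^{f(w^*;Z)-f(w;Z)}\le1$ for all $w$, as for any well-specified negative log-likelihood. A standard mixture argument then gives the inequality for all $n\ge1$, with $v=d\log(1+2\kappa)$. Indeed, let $\Delta=F_n(w^*)-F_n(w_n^*)$, and let $Y$ be the average of $e^{F_n(w^*)-F_n(w)}$ over $w\sim\mathcal N(w^*,2I/(n\mu))$. Jensen's inequality gives $\mathbb E\log Y\le0$, while smoothness and strong convexity give

$$\log Y\ge\Delta-\tfrac d2\log(1+2\kappa)-\tfrac{n\mu}4\|w_n^*-w^*\|^2\ge\tfrac12\Delta-\tfrac d2\log(1+2\kappa).$$

**Computational cost notation.** The cost of the value and gradient of one loss, with $O(d)$ vector work, is $\tau_{grad}$. The costs of one Hessian, one matrix-vector product and one inversion are $\tau_{Hess}$, $\tau_{prod}$ and $\tau_{inv}$. We fix $\delta\in(0,1/2]$ and put $\bar v=\max\{1,v\}$. The notation $\tilde O$ hides fixed powers of $1/\delta$ and $\log(\kappa dN\bar v)$.

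## 3 Algorithm

**The AdaQN method.** Each phase of AdaQN doubles $n$, resets $\hat H=\nabla^2R_{m_0}(w_{m_0})^{-1}$, and takes unit steps $w^+=w-\hat H\nabla R_n(w)$. With $h=w^+-w$ and $y=\nabla R_n(w^+)-\nabla R_n(w)$, each nonzero step is followed by the BFGS update

$$\hat H^+=E\hat HE^\top+\frac{hh^\top}{h^\top y},\qquad E=I-\frac{hy^\top}{h^\top y}. \tag{3}$$

A type of sample that has probability $1/\kappa$ can supply half the curvature in some direction. A small initial sample misses it, and its loss may be far from quadratic between consecutive solutions. Our method detects such samples when they arrive.

### 3.1 Screened adaptive sample size algorithm (AdaScreen)

AdaScreen maintains a small set $\mathcal A$ of *retained* samples and a convex quadratic $Q$, with Hessian $B$, that represents the *absorbed* samples. Its model of $F_n$ is

$$\hat F=Q+\sum_{i\in\mathcal A}f_i.$$

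Let $q=\lceil\log_2N\rceil$ and $n_j=\lceil2^{j-q}N\rceil$, so that $n_0=1$, $n_q=N$ and $n_{j+1}\le2n_j$. With $c=10^{-6}$, set

$$\beta=\frac\delta{16q},\quad K=\frac v\beta,\quad\varepsilon=c\beta^2,\quad\theta=\frac{c\,\varepsilon^2}{K+\log(2d/\beta)},\quad\eta=\frac{c\beta\theta}d,\quad\ell=\Big\lceil\log\frac{\kappa dN}\theta\Big\rceil. \tag{4}$$

At the current point $x$, write $G_i=\nabla^2f_i(x)$. The secant curvature of sample $i$ along $\xi\ne0$ is

$$\gamma_i(\xi)=16L\|\xi\|^2\,h^\top\big(\nabla f_i(x+h)-\nabla f_i(x)\big),\qquad h=\frac{\xi}{4\sqrt L\|\xi\|}. \tag{5}$$

Curvature is measured against a matrix that no single retained sample dominates. We compute that matrix by iterating the map

$$\Phi(X)=\mu I+B+\sum_{i\in\mathcal A}\min\Big\{1,\frac\theta{\operatorname{tr}(X^{-1}G_i)}\Big\}^{1-1/\ell}G_i. \tag{6}$$

**Algorithm 1 (AdaScreen).** Set $x_0=w_{m_0}$, $\mathcal A=\{1\}$ and $Q=0$. In phase $j=0,\dots,q-1$, let $x=x_j$ and perform the following steps.

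1. *Metric.* Starting from $P_0=\mu I+B+\sum_{i\in\mathcal A}G_i$, compute $P_{k+1}=\Phi(P_k)$. Set $P=P_{\ell^2}$.
2. *Screening.* Draw independent $\xi_1,\dots,\xi_{\ell+2}\sim\mathcal N(0,P^{-1})$. For each $n_j<i\le n_{j+1}$, draw an independent uniform $U_i\in[0,1]$ and define
$$a_i=\max_{k\le2}\gamma_i(\xi_k),\qquad b_i=\max_{k\ge3}\gamma_i(\xi_k),\qquad p_i=\min\Big\{1,\frac{a_i}{\eta\theta},\frac{50b_i}\theta\Big\}.$$
Evaluate $b_i$ only if $U_i\le a_i/(\eta\theta)$. Otherwise we already know that $p_i<U_i$, which is all that Step 3 needs.
3. *Absorption.* Add the new indices with $p_i=1$ to $\mathcal A$, and let $T_j$ contain the other new indices. Set
$$\hat S_j=\varepsilon P+\sum_{i\in T_j:\ U_i\le p_i}\frac{G_i}{p_i},$$
$$Q(w)\leftarrow Q(w)+\sum_{i\in T_j}\big[f_i(x)+\nabla f_i(x)^\top(w-x)\big]+\tfrac12\|w-x\|_{\hat S_j}^2.$$
4. *Update.* If $n_{j+1}\le m_0$, set $x_{j+1}=x_j$. Otherwise use a cutting-plane method to find $x_{j+1}$ with $\hat F(x_{j+1})\le\min\hat F+\delta v/2$.

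**Remark 2.** A typical sample costs three gradients and is never read again. Unlike in (3), the secant pairs decide which Hessians to evaluate. Step 4 evaluates only retained losses.

## 4 Convergence analysis

The point $x_j$ may have a large error for the next empirical risk, because a few new losses can be very steep there. We show that it is a good warm start once these losses are discounted.

Let $H_i=\nabla^2f_i(w^*)$. For $\omega\in[0,1]^n$, put $M(\omega)=\mu I+\sum_{i\le n}\omega_iH_i$. Call $\omega$ *$\vartheta$-balanced* if

$$\omega_i\operatorname{tr}\big(M(\omega)^{-1}H_i\big)\le\vartheta\qquad\text{for all }i\le n.$$

By Lemma 3 there is a greatest such vector, and we denote its matrix by $M_n(\vartheta)$. Define

$$\bar M_j=M_{n_j}(160\theta),\qquad\bar n_j=\max\{n_j,m_0\},\qquad\mathcal L_j=\{w:F_{\bar n_j}(w)\le\min F_{\bar n_j}+K\}.$$

Assumptions 1–3 are in force for the following four propositions.

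**Proposition 1.** There is an event $\mathcal G$, determined by the data and $w_{m_0}$, of probability at least $1-(3q+2)\beta$, on which:

- (a) $w_{m_0}\in\mathcal L_0$, and $w^*\in\mathcal L_j$ for all $j\le q$;
- (b) $M_{n_{j+1}}(\vartheta)\preceq4M_{n_j}(4\vartheta)$ for $j<q$ and $\vartheta\in\{\theta/32,160\theta\}$;
- (c) $\|w-w^*\|^2_{\bar M_k}\le164K$ whenever $w\in\mathcal L_j$ and $k\le\min\{j+1,q\}$.

Part (c) is the warm-start inequality. Its norm includes samples that have not yet been read, and its bound does not involve $\kappa$.

Let $S_k=\sum_{i\in T_k}H_i$. We call phase $k$ *sound* if $x_k\in\mathcal L_k$ and

$$\operatorname{tr}(\bar M_{k+1}^{-1}H_i)\le160\theta\quad(i\in T_k),\qquad(1-2\varepsilon)S_k\preceq\hat S_k\preceq S_k+23\varepsilon\bar M_{k+1}. \tag{7}$$

Next we compare the computable metric $P$ with the matrices defined at $w^*$.

**Proposition 2.** On $\mathcal G$, suppose that all phases before $j$ are sound and $x_j\in\mathcal L_j$. In phase $j$, let $\lambda_i=\operatorname{tr}(P^{-1}G_i)$. Then

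$$P\preceq10\bar M_j,\qquad\sum_{n_j<i\le n_{j+1}}\min\{1,\lambda_i/\theta\}\le64d/\theta. \tag{8}$$

The first bound makes it safe to absorb a sample with small $\lambda_i$. The second says that almost all samples qualify.

**Proposition 3.** Under the hypotheses of Proposition 2, condition on the data and the earlier phases. With probability at least $1-6\beta$, phase $j$ is sound, at most $6400\ell d/(\beta\theta)$ new indices have $U_i\le p_i$, and at most $256d/(\beta\eta\theta)$ values $b_i$ are evaluated.

Finally, sound phases produce a model whose approximate minimizers solve the ERM problem.

**Proposition 4.** On $\mathcal G$, suppose that phases $0,\dots,j$ are sound and $n=n_{j+1}>m_0$. Every $x'$ with $\hat F(x')\le\min\hat F+\delta v/2$ satisfies $R_n(x')-R_n(w_n^*)\le\delta V_n$. In particular, $x'\in\mathcal L_{j+1}$.

Together these give our main result.

**Theorem 1.** Suppose Assumptions 1–3 hold, with any $m_0\ge1$. With probability at least $1-\delta$, AdaScreen satisfies

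$$R_{n_j}(x_j)-R_{n_j}(w^*_{n_j})\le\delta V_{n_j}\qquad\text{for every }j\text{ with }n_j>m_0,$$

including $n_q=N$, and its total cost is

$$\big(3N+\tilde O(d^2\bar v^2)\big)\tau_{grad}+\tilde O(d\bar v)\,\tau_{Hess}$$

plus $\tilde O(d^3\bar v)$ arithmetic operations.

**Remark 3.** Take $v=O(1)$, $\tau_{grad}=O(d)$ and $\tau_{Hess}=O(d^2)$. The bound of [8] is then $O(Nd+d^3+\kappa^2sd^2\log d)$, and Theorem 1 gives $O(Nd)+\tilde O(d^3)$. Our evaluation counts are at most quadratic in $\log\kappa$. For fixed $d,v,\delta$, they total $3N+o(N)$ even when $\kappa=\exp(N^{1/3})$.

For small $\kappa$, the logarithmic factors make AdaQN preferable, and its guarantee can also be improved. The proof uses the relative Hessian approximation familiar from subsampled Newton methods [5, 15].

**Theorem 2.** Suppose Assumptions 1–3 hold, $N/m_0$ is a power of two, and

$$m_0\ge C\kappa\big(v/\delta+\log(2d/\delta)\big)$$

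for a sufficiently large absolute constant $C$. Run AdaQN with one, two or three steps per phase. There is an event $\mathcal E$ of probability at least $1-\delta$ such that, in every phase,

$$\mathbb E\big[(R_n(w_n)-R_n(w_n^*))\mathbf 1_{\mathcal E}\big]\le V_n.$$

With one step per phase the cost is at most $\tau_{inv}+m_0\tau_{Hess}+2N\tau_{grad}+\log_2(N/m_0)\tau_{prod}$. The first inequality in (2) is needed only for all sufficiently large $n$.

**Remark 4.** The theorem in [8] is stated without an exceptional event, but its proof verifies the local convergence conditions only in expectation. Appendix B.2 shows that such an event cannot be omitted for AdaQN, however large $m_0$ is. We use no result of [8] in our proofs.

Our last result shows that the term $\kappa v$ in Theorem 2 is necessary. It also shows that Theorem 1 could not hold without inner iterations such as those in Step 4.

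**Theorem 3.** For every integer $t\ge1$ there are integers $k,d$ and a constant $c_t>0$ with the following property. Let $\kappa,v,m_0\ge1/c_t$, $m_0\le c_t\kappa v$ and $N=2^km_0$. Consider any randomized algorithm that queries at most $tk$ points and receives, at each of them, the values, gradients and Hessians of all $N$ losses. On some instance satisfying Assumptions 1–3, its output $w$ has $R_N(w)-R_N(w_N^*)>2V_N$ with probability at least $3/4$.

## 5 Discussion and future work

With a bounded number of steps per doubling, the initial sample must grow linearly with $\kappa$, and AdaQN attains this up to a logarithm. Once a small set of exceptional samples may be revisited, the dependence on $\kappa$ becomes logarithmic and the leading cost is three gradients per sample.

The results have several limitations. As in [8], they concern the error in the empirical risk, and they do not bypass the lower bounds of [6] for estimating $w^*$. AdaScreen needs $\mu$, $L$ and $v$, is analyzed in exact arithmetic, and has overhead polynomial in $1/\delta$. Its constants and logarithmic factors are large, and we report no experiments. We do not know whether the additive term $d^2\bar v^2$ is optimal.

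# Appendix

## A Proof of propositions and the main theorem

We begin with five lemmas. Numerical comparisons below use $K\theta\le c\varepsilon^2$ and $\theta\log(2d/\beta)\le c\varepsilon^2$, which follow from (4).

**Lemma 1.** Let $t=\|b-a\|_{\nabla^2f_i(a)}$.

- (i) If $t\le1/4$, each of $\nabla^2f_i(a)$ and $\nabla^2f_i(b)$ is at most twice the other. If $t\le\varepsilon/4$, each lies between $1-\varepsilon$ and $1+\varepsilon$ times the other.
- (ii) The function $\phi_i(r)=f_i(a+r(b-a))$ satisfies $\phi_i''\ge t^2/(1+t)^2$ on $[0,1]$.
- (iii) For all $a,b$, $\nabla^2f_i(b)\preceq e^{2\sqrt L\|b-a\|}\nabla^2f_i(a)$.

*Proof.* For $t<1$, [17, Theorem 4.1.6] gives $(1-t)^2\nabla^2f_i(a)\preceq\nabla^2f_i(b)\preceq(1-t)^{-2}\nabla^2f_i(a)$, which implies (i). For $a\ne b$, Assumption 2 says that $(\phi_i'')^{-1/2}$ is 1-Lipschitz, which gives (ii). By [17, Lemma 4.1.2],

$$|D^3f_i[h,u,u]|\le2\|h\|_{\nabla^2f_i}\|u\|^2_{\nabla^2f_i}\le2\sqrt L\|h\|\,\|u\|^2_{\nabla^2f_i}.$$

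Integrating the derivative of $\log\|u\|^2_{\nabla^2f_i}$ along the segment gives (iii). ∎

**Lemma 2.** Suppose that $F_n(w)$ and $F_n(w^*)$ are both at most $\min F_n+K$. Put $t_i=\|w-w^*\|_{H_i}$ for $i\le n$. Then

$$\mu\|w-w^*\|^2\le8K,\qquad\#\{i:t_i>1/4\}\le200K,\qquad\sum_{i:\,t_i\le1/4}t_i^2\le12.5K.$$

*Proof.* For $\phi(r)=F_n(w^*+r(w-w^*))$,

$$\tfrac14\min_{[0,1]}\phi''\le\phi(0)+\phi(1)-2\phi(\tfrac12)\le2K.$$

Strong convexity gives the first claim. Lemma 1(ii) gives $\sum_it_i^2/(1+t_i)^2\le8K$, which implies the other two. ∎

**Lemma 3.** There is a coordinatewise greatest $\vartheta$-balanced vector $\omega$. Its coordinates are nondecreasing in $n$ and $\vartheta$. With $M=M_n(\vartheta)$:

- (i) $\omega_iH_i\preceq\vartheta M$ for all $i\le n$;
- (ii) if $i\le n$ and $\operatorname{tr}(M^{-1}H_i)\le\vartheta$, then $\omega_i=1$;
- (iii) $\sum_i\omega_i\operatorname{tr}(M^{-1}H_i)\le d$, and at most $d/\vartheta$ indices have $\omega_i<1$.

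*Proof.* The balanced vectors form a compact set containing $0$. Since $M(\cdot)$ is monotone, this set is closed under coordinatewise maxima. A maximizer of $\sum_i\omega_i$ is therefore greatest. Padding with zeros or increasing $\vartheta$ preserves balance, which gives monotonicity.

Part (i) holds because the trace of a positive semidefinite matrix bounds its norm. Raising one coordinate only relaxes the other constraints. This proves (ii), and shows that constraint $i$ is tight whenever $\omega_i<1$. The sum in (iii) equals $\operatorname{tr}(M^{-1}(M-\mu I))\le d$, so at most $d/\vartheta$ constraints are tight. ∎

**Lemma 4 (matrix Bernstein inequality [18]).** Let $X_i$ be independent, centered, symmetric $d\times d$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le\nu$. Then

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge r\Big)\le2d\exp\Big(-\frac{r^2}{2\nu+2br/3}\Big).$$

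By [19], the bound for independent uniform draws from a finite family also holds for draws without replacement.

**Lemma 5 (cutting planes [20, Theorem 42]).** Given a convex function on $\mathbb R^d$, a ball containing a minimizer, and $\alpha\in(0,1/2]$, one can with constant probability minimize the function to within $\alpha$ times its variation on the ball. This takes $O(d\log(d/\alpha))$ evaluations of value and gradient and $d^3\log^{O(1)}(d/\alpha)$ further operations.

Keeping the best of $O(\log(1/\beta))$ runs raises the success probability to $1-\beta$.

### A.1 Proof of Proposition 1

By (2) and Markov's inequality, each of the $q+2$ statements in (a) fails with probability at most $v/K=\beta$.

For (b), write $m=n_j$, $n=n_{j+1}$ and $M=M_n(\vartheta)$, with weights $\omega$. The matrices $Y_i=\omega_iM^{-1/2}H_iM^{-1/2}$ satisfy $0\preceq Y_i\preceq\vartheta I$ and $\sum_iY_i\preceq I$. Permuting the samples permutes the weights and leaves $M$ unchanged. Hence, given the unordered sample, $Y_{m+1},\dots,Y_n$ are at most $n/2$ draws without replacement.

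Their sum has mean at most $I/2$. After centering, Lemma 4 applies with $b=\vartheta$ and $\nu=\vartheta/2$. Thus $\sum_{i>m}Y_i\preceq3I/4$, except with probability $2de^{-1/(20\vartheta)}\le\beta$. In that case

$$\mu I+\sum_{i\le m}\omega_iH_i\succeq M/4.$$

The restricted weights are therefore $4\vartheta$-balanced, and $M/4\preceq M_m(4\vartheta)$. Let $\mathcal G$ be the intersection of these $2q$ events with (a).

For (c), let $w\in\mathcal L_j$ and $\rho=\|w-w^*\|_{M_{n_j}(640\theta)}$. Apply Lemma 2 to $F_{\bar n_j}$, and use Lemma 3(i) for the indices with $t_i>1/4$. This gives

$$\rho^2\le8K+12.5K+200K\cdot640\theta\rho^2\le20.5K+\rho^2/2.$$

So $\rho^2\le41K$. By (b) and monotonicity, $\bar M_k\preceq4M_{n_j}(640\theta)$ for the stated values of $k$. ∎

### A.2 Proof of Proposition 2

By (7) and Lemma 3, every previously absorbed index has weight one in $\bar M_j$. Hence $\sum_{k<j}S_k\preceq\bar M_j$. Summing (7) and using $23q\varepsilon\le1$ gives

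$$\tfrac12\sum_{i\le n_j,\ i\notin\mathcal A}H_i\preceq B\preceq2\bar M_j. \tag{9}$$

Let $J=\{i\le n_j:\|x_j-w^*\|_{H_i}\le1/4\}$. By Lemma 2, at most $200K$ indices $i\le n_j$ lie outside $J$. For $i\in J$, Lemma 1 gives $H_i/2\preceq G_i\preceq2H_i$.

*The weights of $P$.* Put $\pi_i(X)=\min\{1,\theta/\operatorname{tr}(X^{-1}G_i)\}$. For $X\succeq\mu I$ we have $\pi_i(X)\ge\theta/(d\kappa)\ge e^{-\ell}$. Consequently $\pi_i\le\pi_i^{1-1/\ell}\le e\pi_i$ and $P_1\succeq e^{-\ell}P_0$.

If $X\succeq e^{-a}Y$ with $a\ge0$, then (6) gives $\Phi(X)\succeq e^{-a(1-1/\ell)}\Phi(Y)$. Since $\ell(1-1/\ell)^{\ell^2-1}\le1$, iteration yields $P\succeq e^{-1}P_{\ell^2-1}$. We conclude that

$$P=\mu I+B+\sum_{i\in\mathcal A}\omega_iG_i,\qquad\omega_i\in[0,1],\qquad\omega_i\operatorname{tr}(P^{-1}G_i)\le e^2\theta\le8\theta. \tag{10}$$

*Upper bound.* The indices outside $J$ contribute at most $1600K\theta P\preceq P/2$ to the sum in (10). Let $\omega'$ be the coordinatewise maximum of the weights of $\bar M_j$ and $\omega\mathbf 1_{\mathcal A\cap J}$. By (9),

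$$\tfrac12P\preceq3\bar M_j+2\sum_{i\in\mathcal A\cap J}\omega_iH_i\preceq5M(\omega').$$

For $i\in\mathcal A\cap J$, it follows that

$$\omega_i\operatorname{tr}(M(\omega')^{-1}H_i)\le20\,\omega_i\operatorname{tr}(P^{-1}G_i)\le160\theta.$$

The coordinates taken from $\bar M_j$ satisfy the same bound, because $M(\omega')\succeq\bar M_j$. Thus $\omega'$ is $160\theta$-balanced. By maximality $M(\omega')=\bar M_j$, and so $P\preceq10\bar M_j$.

*Lower bound.* Let $M^-=M_{n_j}(\theta/8)$, with weights $\omega^-$. Consider any matrix $\mu I+B+\sum_{\mathcal A}u_iG_i$ with $u\ge0$ and $u_i\ge\omega_i^-$ on $\mathcal A\cap J$. By (9) and Lemma 3(i), it dominates

$$\tfrac12\Big(\mu I+\sum_{i\in J}\omega_i^-H_i\Big)\succeq\tfrac12(1-25K\theta)M^-\succeq\tfrac14M^-.$$

The matrix $P_0$ has this form. If $X\succeq M^-/4$ and $i\in\mathcal A\cap J$, then $\omega_i^-\operatorname{tr}(X^{-1}G_i)\le\theta$, so $\pi_i(X)\ge\omega_i^-$. Hence $\Phi(X)$ has this form too. By induction, $P\succeq M^-/4$.

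*The sum in (8).* Let $M'=M_{n_{j+1}}(\theta/32)$. Proposition 1(b) gives $M'\preceq16P$. At most $32d/\theta$ indices have weight below one in $M'$.

Every other index satisfies $H_i\preceq(\theta/32)M'\preceq(\theta/32)\bar M_{j+1}$. Proposition 1(c) then gives $\|x_j-w^*\|_{H_i}\le1/4$. Thus $G_i\preceq2H_i$ and $\lambda_i\le32\operatorname{tr}(M'^{-1}H_i)$. By Lemma 3(iii), these $\lambda_i$ sum to at most $32d$. Adding the two contributions proves (8). ∎

### A.3 Proof of Proposition 3

*The probes.* By Lemma 1(iii), $\gamma_i(\xi)$ is within a factor of two of $Y=\xi^\top G_i\xi$. For $\xi\sim\mathcal N(0,P^{-1})$, the variable $Y$ is a nonnegative combination of independent $\chi^2_1$ variables, with mean $\lambda_i$. Hence $\mathbb Ee^{-rY}\le(1+2r\lambda_i)^{-1/2}$ for $r\geq 0$. Markov's inequality with $r=1/(4u\lambda_i)$ gives

$$\mathbb P(\gamma_i(\xi)<u\lambda_i)\le\mathbb P(Y<2u\lambda_i)\le\sqrt{6u}\qquad(u>0).$$

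In particular $\mathbb P(50b_i<\lambda_i)\le e^{-\ell}\le\beta/N$. Except with probability $\beta$, we therefore have $50b_i\ge\lambda_i$ for all new $i$.

Call $i$ *missed* if $a_i<\eta\lambda_i$. This has probability at most $6\eta$. By (8),

$$\mathbb E\sum_{i\text{ missed}}\min\{1,\lambda_i/\theta\}\le384\eta d/\theta\le\beta.$$

Except with probability $\beta$ the sum is below one, and then $\sum_{i\text{ missed}}\lambda_i<\theta$.

Fix probes with both properties. They determine $T_j$. If $i\in T_j$ is not missed, then $1>p_i\ge\min\{1,\lambda_i/\theta\}$, so $\lambda_i\le\theta p_i$. Consequently $\lambda_i<\theta$ for every $i\in T_j$.

*The sampled Hessians.* Let $S=\sum_{i\in T_j}G_i$ and

$$\tilde G_i=(P+S)^{-1/2}G_i(P+S)^{-1/2},\qquad X_i=\big(\mathbf 1_{U_i\le p_i}/p_i-1\big)\tilde G_i.$$

For the indices of $T_j$ that are not missed, $\|X_i\|\le\theta$ and $\sum\mathbb EX_i^2\preceq\theta\sum\tilde G_i\preceq\theta I$. By Lemma 4, their sum has norm at most $\varepsilon/4$, except with probability $\beta$.

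For the missed indices, $\mathbb E\sum\|X_i\|\le2\theta$. Their sum therefore has norm at most $2\theta/\beta\le\varepsilon/4$, except with probability $\beta$. Including the term $\varepsilon P$ in $\hat S_j$, we obtain

$$(1-\varepsilon)S\preceq\hat S_j\preceq(1+\varepsilon)S+2\varepsilon P. \tag{11}$$

*Soundness.* For $i\in T_j$ we have $G_i\preceq\theta P\preceq10\theta\bar M_j$. Proposition 1(c) gives

$$\|x_j-w^*\|_{G_i}^2\le1640K\theta\le(\varepsilon/4)^2.$$

By Lemma 1(i), $(1-\varepsilon)H_i\preceq G_i\preceq(1+\varepsilon)H_i$. It follows that $\operatorname{tr}(\bar M_{j+1}^{-1}H_i)\le20\lambda_i\le160\theta$. Lemma 3(ii) now gives $S_j\preceq\bar M_{j+1}$. Substituting into (11),

$$(1-\varepsilon)^2S_j\preceq\hat S_j\preceq(1+\varepsilon)^2S_j+20\varepsilon\bar M_{j+1},$$

which implies (7).

*The counts.* We have $\mathbb Ea_i\le4\lambda_i$ and $\mathbb Eb_i\le2\ell\lambda_i$. By (8), the expected number of indices with $U_i\le p_i$ is at most

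$$\sum_i\min\{1,100\ell\lambda_i/\theta\}\le6400\ell d/\theta.$$

Likewise, the expected number with $U_i\le a_i/(\eta\theta)$ is at most $256d/(\eta\theta)$. Two applications of Markov's inequality finish the proof. We have excluded six events, each of probability at most $\beta$. ∎

### A.4 Proof of Proposition 4

Let $w\in\mathcal L_{j+1}$ and $k\le j$. By Proposition 1(c), both $w$ and $x_k$ lie in the ellipsoid

$$\{y:\|y-w^*\|^2_{\bar M_{k+1}}\le164K\}.$$

On this ellipsoid, (7) gives $\|y-w^*\|_{H_i}^2\le160\cdot164K\theta\le(\varepsilon/4)^2$ for $i\in T_k$. The Hessian of $\sum_{i\in T_k}f_i$ therefore lies between $(1-\varepsilon)S_k$ and $(1+\varepsilon)S_k$ along the segment from $x_k$ to $w$.

By Taylor's theorem, (7) and $S_k\preceq\bar M_{k+1}$, the quadratic added in phase $k$ differs from $\sum_{i\in T_k}f_i(w)$ by at most

$$12\varepsilon\|w-x_k\|^2_{\bar M_{k+1}}\le12\cdot656\,\varepsilon K\le8000\varepsilon K.$$

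The retained losses are exact. Summing over $k$ yields

$$|\hat F(w)-F_n(w)|\le8000q\varepsilon K\le\delta v/4\qquad(w\in\mathcal L_{j+1}). \tag{12}$$

By convexity, every $w$ on the segment from $w_n^*$ to $x'$ satisfies $\hat F(w)\le\hat F(w_n^*)+\delta v/2$. If such a point lies in $\mathcal L_{j+1}$, then (12) gives $F_n(w)-F_n(w_n^*)\le\delta v<K$. The segment therefore cannot reach the boundary of $\mathcal L_{j+1}$. Hence $x'\in\mathcal L_{j+1}$, and the same inequality holds at $x'$. ∎

### A.5 Proof of Theorem 1

Work on $\mathcal G$, where $x_0\in\mathcal L_0$. Suppose that the phases before $j$ are sound and $x_j\in\mathcal L_j$. Except with conditional probability $6\beta$, the conclusions of Proposition 3 hold. If $n_{j+1}\le m_0$, then $x_{j+1}=w_{m_0}\in\mathcal L_0=\mathcal L_{j+1}$.

Otherwise we apply Lemma 5. The model is $\mu$-strongly convex because $1\in\mathcal A$. It is $5NL$-smooth by (9), applied after phase $j$. Its minimizer $\hat w$ lies in the ball about $x_j$ of radius $\rho=\|\nabla\hat F(x_j)\|/\mu$.

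By Proposition 4, $\hat w\in\mathcal L_{j+1}$. Lemma 2 then gives $\|x_j-\hat w\|^2\le32K/\mu$, and smoothness gives $\rho\le5N\kappa\|x_j-\hat w\|$. The variation of $\hat F$ on the ball is thus at most $10NL\rho^2\le8000(N\kappa)^3K$. We may take

$$\alpha=\frac{\delta\beta}{16000(N\kappa)^3},$$

for which $\log(d/\alpha)=O(\ell)$. Except with probability $\beta$, Step 4 succeeds using $O(d\ell\log(1/\beta))$ evaluations of $\hat F$ and $\tilde O(d^3)$ operations. Proposition 4 then gives the claimed accuracy and $x_{j+1}\in\mathcal L_{j+1}$.

This completes the induction. The total failure probability is at most $(10q+2)\beta\le\delta$.

It remains to add the costs. From (4), $1/\theta=\tilde O(\bar v)$ and $1/\eta=\tilde O(d\bar v)$. Proposition 3 gives $|\mathcal A|\le1+6400q\ell d/(\beta\theta)=\tilde O(d\bar v)$.

- The gradients at $x_j$ and the values $a_i$ cost at most $3N$ gradients in total.
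- The values $b_i$ cost at most $256q\ell d/(\beta\eta\theta)=\tilde O(d^2\bar v^2)$ gradients.
- Steps 1 and 3 use $\tilde O(d\bar v)$ Hessians. Together with drawing the probes, they use $O(q\ell^2)$ matrix factorizations and $\tilde O(d^3\bar v)$ operations.
- Each evaluation of $\hat F$ costs $|\mathcal A|$ gradients and one matrix-vector product. Step 4 therefore uses $\tilde O(d^2\bar v)$ gradients and $\tilde O(d^3)$ operations.

The theorem follows. ∎

## B Analysis of methods with few steps per phase

Auxiliary symbols in this appendix are local to each subsection.

### B.1 Proof of Theorem 2

Put $W=\nabla^2R(w^*)$, $g_n=\nabla R_n(w^*)$ and $\sigma^2=\mathbb E\|\nabla f(w^*;Z)\|^2_{W^{-1}}$. Since $R_n(w^*)-R_n(w_n^*)\ge\|g_n\|^2/(2L)$, (2) implies $\sigma^2<\infty$. Comparing with the point $w^*-W^{-1}g_n$, the law of large numbers and Lemma 1(iii) give

$$n\big(R_n(w^*)-R_n(w_n^*)\big)\ge\big(\tfrac12-o_{\mathbb P}(1)\big)\,n\|g_n\|^2_{W^{-1}}.$$

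The central limit theorem and Fatou's lemma yield $\sigma^2\le2v$. Thus $\mathbb E\|g_n\|^2_{W^{-1}}\le2V_n$ for every $n$.

Write $X\approx_aY$ for $e^{-a}Y\preceq X\preceq e^aY$. Let $a=1/70$ and $r=a/(4\sqrt\kappa)$. Let $\mathcal E$ be the event that the initial error $R_{m_0}(w_{m_0})-R_{m_0}(w_{m_0}^*)$ is at most $(r/40)^2$ and, for all $n=2^jm_0\le N$,

$$\nabla^2R_n(w^*)\approx_{a/2}W,\qquad\|g_n\|_{W^{-1}}\le r/40.$$

The matrices $W^{-1/2}H_iW^{-1/2}-I$ have norm and variance at most $\kappa$. Lemma 4 and Markov's inequality give, for absolute constants $C',c'>0$,

$$\mathbb P(\mathcal E^c)\le\sum_{j\ge0}\Big(2de^{-c'2^jm_0/\kappa}+\frac{C'\kappa v}{2^jm_0}\Big)\le\delta.$$

Work on $\mathcal E$. By Lemma 1(iii), $\nabla^2R_n\approx_aW$ on the ball $\|w-w^*\|_W\le r$. In particular $\nabla^2R_n\succeq W/2$ there. Convexity along rays from $w^*$ gives $\|w_n^*-w^*\|_W\le2\|g_n\|_{W^{-1}}\le r/20$.

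Put $e_n=\|w_n-w_n^*\|_W$. The initial error is at least $\min\{e_{m_0},r/2\}^2/4$. Hence $e_{m_0}\le r/20$ and $\mathbb E[e_{m_0}^2\mathbf 1_{\mathcal E}]\le4V_{m_0}$.

For a step inside the ball, $y=Jh$ with an averaged Hessian $J\approx_aW$. Update (3) satisfies

$$\hat H^+-J^{-1}=E(\hat H-J^{-1})E^\top,\qquad0\preceq EJ^{-1}E^\top\preceq J^{-1}.$$

It therefore preserves any relation $\hat H\approx_bJ^{-1}$. Starting from $\hat H\approx_aW^{-1}$, the first three matrices of a phase all satisfy $\hat H\approx_{5a}W^{-1}$.

A step multiplies $w-w_n^*$ by $I-\hat HJ'$, where $J'\approx_aW$ is another averaged Hessian. This operator has $W$-norm at most $e^{6a}-1\le1/10$. By induction, each phase starts within $3r/20$ of $w_n^*$, stays in the ball, and ends with

$$e_n\le\tfrac1{10}\big(e_{n/2}+2\|g_{n/2}\|_{W^{-1}}+2\|g_n\|_{W^{-1}}\big)\le r/20.$$

If $\mathbb E[e_{n/2}^2\mathbf 1_{\mathcal E}]\le4V_{n/2}$, Minkowski's inequality gives

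$$\mathbb E[e_n^2\mathbf 1_{\mathcal E}]^{1/2}\le\tfrac1{10}(4+4\sqrt2)\sqrt{V_n}\le\sqrt{V_n}.$$

Since $R_n(w_n)-R_n(w_n^*)\le e_n^2$ on $\mathcal E$, the accuracy claim follows. A one-step phase uses $n$ gradients and one product, and the sample sizes sum to less than $2N$. ∎

### B.2 Necessity of an exceptional event

Let $d=1$. Choose a smooth nondecreasing $\chi$ equal to $-2$ on $(-\infty,-1]$ and to $6$ on $[1,\infty)$. Let all losses equal one function $f$ with $f'(w)=A(w+\chi(w))$. For large $A$, Assumptions 1 and 2 hold, and $R_n=R$.

Let $w_{m_0}=2$ with a positive probability small enough for (2), and let $w_{m_0}=w^*$ otherwise. Starting from $2$, the three BFGS steps use $\hat H=1/A,\ 1/(2A),\ 1/A$ and produce

$$2\to-6\to-2\to2.$$

Every phase repeats this cycle. The expected error stays bounded away from zero while $V_N\to0$, whatever the value of $m_0$.

### B.3 Proof of Theorem 3

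We place a smoothed version of the classical Nemirovski–Yudin function [21] in a rare sample, with a random rotation as in [22]. Choose $k$ with $2^k>32\sqrt{tk+1}$. Put $J=tk+1$, $r=1/(36J^{3/2})$ and $b=1/(12\sqrt J)$, and fix $d\ge J+200J^2/r^2$.

For a uniformly random orthonormal family $u_1,\dots,u_J$, define

$$\psi_0(w)=\max\Big\{\max_{i\le J}(u_i^\top w-4ir),\ 2\|w\|-4\Big\}.$$

Let $\psi$ be its convolution with a smooth probability density supported in the ball of radius $r$. Then $\psi$ is convex and 2-Lipschitz, $|\psi-\psi_0|\le2r$, $\psi\ge-4$ and $\psi(0)\le0$. Its second and third derivatives are bounded in terms of $t$ alone.

For a large constant $C_t$, let $Z$ be Bernoulli with mean $p=C_t\max\{1/\kappa,1/m_0\}$, and set

$$f(w;z)=A\big[z\psi(w)+(z+p)b\|w\|^2\big],\qquad A=\frac v{4m_0p},\qquad w_{m_0}=0.$$

*The assumptions.* We can take $\mu=2Apb$, and the condition number is at most $C_t/p\le\kappa$. For small $c_t$ we have $p\le1$, and $A\ge1/(4C_tc_t)$ is large enough to make $f(\cdot\,;1)$ self-concordant. The loss $f(\cdot\,;0)$ is quadratic.

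Optimality of $w^*$ gives $\nabla f(w^*;z)=A(z-p)\nabla\psi(w^*)/2$. Since $m_0p\ge C_t$,

$$\mathbb E[R_n(w^*)-R_n(w_n^*)]\le\frac{A^2p}{2\mu n}=\frac{v}{16b\,m_0p\,n}\le V_n.$$

The expected initial error is at most $4Ap=V_{m_0}$.

*The queries.* Let $w_1,\dots,w_{J-1}$ be the queries and $w_J$ the output. Consider a modified run in which query $j$ is answered after deleting the terms $i>j$ from $\psi_0$. In this run $w_j$ depends only on $u_1,\dots,u_{j-1}$, the labels $z_i$ and the algorithm's randomness. For $i\ge j$,

$$\mathbb E\big[(u_i^\top w_j)^2\mathbf 1_{\|w_j\|\le5}\big]\le25/(d-J).$$

With probability at least $7/8$, every $j$ therefore satisfies either $\|w_j\|>5$, or $|u_i^\top w_j|\le r$ for all $i\ge j$. In both cases the deleted terms do not affect $\psi_0$ within distance $r$ of $w_j$. The modified and true runs then coincide, and $\psi_0(w_J)\ge-5Jr$.

The unit vector $w^\circ=-J^{-1/2}\sum_iu_i$ has $\psi_0(w^\circ)\le-J^{-1/2}$. Hence

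$$\psi(w_J)-\psi(w^\circ)\ge J^{-1/2}-9Jr=\tfrac34J^{-1/2}.$$

By Chebyshev's inequality, the mean $\hat p$ of the $N$ labels is at least $p/2$, except with probability $4/(Np)\le1/8$. On both events,

$$R_N(w_J)-R_N(w^\circ)\ge A\hat p\Big(\frac3{4\sqrt J}-3b\Big)\ge\frac{Ap}{4\sqrt J}=\frac{2^kV_N}{16\sqrt J}>2V_N.$$

Averaging over $u_1,\dots,u_J$ yields a fixed instance on which this holds with probability at least $3/4$. ∎
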